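# Determinantal tensor varieties beyond trees: error bounds, tangent cones and rank gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor whose unfoldings along a dimension tree are each close to low rank is close to a tensor for which they all have low rank. This error bound underlies tensor truncation and the variational geometry of the Tucker, tensor train and hierarchical Tucker varieties. We prove that it holds for all sizes and ranks only for families of unfoldings contained in a tree, and that the same is true of the tangent intersection rule. The failure persists when the ranks may grow. For any two crossing unfoldings, there are unit tensors within $r^{-c}$ of rank $r$ in each unfolding, yet nearly orthogonal to every tensor in which both have rank at most $r^{1.05}$. For a fixed family, a polynomial increase of the ranks always suffices. For families of $r^{o(1)}$ unfoldings, no polynomial increase does: the required rank can be $\exp((\ln r)^{2-\xi})$ for any $\xi>0$. We also show that, for every order $\alpha<1$, the Rényi entropies of two overlapping marginals cannot always be smoothed simultaneously, even for tensor powers of a four-qubit state.

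## 1 Introduction

Low-rank tensor formats are commonly specified by bounds on the ranks of unfoldings. A *split* is a nonempty proper subset $t\subset\{1,\dots,d\}$. The unfolding $X_{(t)}$ of a tensor $\mathbf X$ has its rows indexed by the modes in $t$ and its columns by the other modes. A family $\mathcal F$ of splits and bounds $\mathbf r=(r_t)_{t\in\mathcal F}$ define the variety
$$
\mathcal M^{\mathcal F}_{\le\mathbf r}:=\{\mathbf X\in\mathbb R^{n_1\times\cdots\times n_d}\mid \operatorname{rank}(X_{(t)})\le r_t\ \text{for all } t\in\mathcal F\}.
$$
Two splits $s,t$ *cross* if $s\cap t$, $s\setminus t$, $t\setminus s$ and the complement of $s\cup t$ are all nonempty. A family with no crossing pair is *cross-free*. Up to complements, the cross-free families are the subfamilies of dimension trees. Crossing splits occur as soon as the modes are arranged on a ring or a grid.

Two problems motivate the study of general families.

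***Optimization under several rank constraints.*** Optimality conditions on $\mathcal M^{\mathcal F}_{\le \mathbf r}$ require its tangent cone. For dimension trees, Yang, Gao and Yuan [YGY25, §4.1] use the error bound
$$
\operatorname{dist}(\mathbf X,\mathcal M^{\mathcal F}_{\le\mathbf r})\le C\sum_{t\in\mathcal F}\sigma_{r_t+1}(X_{(t)})\tag{1.1}
$$
to derive the intersection rule
$$
\mathrm T_{\mathcal M^{\mathcal F}_{\le\mathbf r}}(\mathbf X)=\bigcap_{t\in\mathcal F}\mathrm T_{\mathcal M^{t}_{\le r_t}}(\mathbf X)\tag{1.2}
$$
and its second-order version. Here $\mathcal M^t_{\le r_t}$ imposes the single constraint on $t$. No transversality is needed, and the tree enters only through (1.1). For which families do these statements hold?

***Simultaneous truncation.*** In approximation, a moderate increase of the ranks is acceptable. Suppose that every unfolding in $\mathcal F$ is close to rank $r$. Is the tensor close to one in which all of them have rank $O(r)$, or $r^{1+o(1)}$, or at least $r^{O(1)}$? A tensor network bounds the exact rank across every cut of its graph. A positive answer is therefore a prerequisite for choosing bond dimensions from the decay of singular values.

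### 1.1 Related work and main challenges

***Tree formats.*** Simultaneous truncation with no increase of rank is classical for the Tucker format [DDV00], tensor trains [VC06, Ose11] and the hierarchical Tucker format [Gra10]. The rule (1.2) was proved for these formats in [GPY25], [Kut18] and [YGY25], respectively.

***Networks with cycles.*** Sets of tensor network states on graphs with cycles need not be closed [LQY12], and states obeying an area law need not have an efficient network description [GE16]. These results concern parameterizations. We instead ask whether the closed set defined by the rank bounds contains a nearby point at all. Inequalities between exact ranks of crossing unfoldings appear in [CHLW14], and cross-free families play a distinguished role in the quantum functionals of [CVZ23]. The preprint [PR26] studies sums of tensors that each have low rank across one split, whereas we study intersections of the rank constraints.

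***Simultaneous smoothing.*** On a single split, a tensor power can be truncated at the rate given by its entropy [Sch95]. Dutil [Dut11] and Drescher and Fawzi [DF13] asked whether one nearby state can attain the smoothed entropies of all marginals at once. Their questions concern Rényi orders $2$ and $\infty$. Rank corresponds to order $0$.

The main challenge is to exclude approximants of much larger rank. The singular values of the target give no obstruction, since each constraint alone can be met with a small error. Tangent cones give no direct obstruction either, since the conclusion concerns a distance of order one. To our knowledge, no polynomial gap between separate and simultaneous truncation was known.

### 1.2 Contributions

**I. A single crossing.** At a suitable point, two crossing rank constraints reduce to commutation relations. A common tangent direction is tangent to the intersection exactly when the two second-order tangent sets meet (Proposition 1). We turn this local obstruction into a rank gap for tensor powers: ranks $r$ must be raised beyond $r^{1.05}$ (Theorem 1). The proof applies the principle of complex interpolation [Ste56] to an explicit holomorphic family of tensors.

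It follows that (1.1), (1.2) and truncation at ranks $r^{1+o(1)}$ each characterize cross-free families (Theorem 2). The same method refutes simultaneous smoothing for every Rényi order below one (Theorem 3).

**II. Many crossings.** We give a construction that at most triples the approximate ranks and nearly squares the rank needed for simultaneous truncation. Iterating it yields a superpolynomial gap (Theorem 4). The construction uses the disjointness pattern under the product distribution of [BFS86], and a dual witness in the spirit of [Raz03, She11].

| Family of splits | (1.1) and (1.2) | Worst-case rank needed, given approximate ranks $r$ |
|---|---|---|
| cross-free | hold [Gra10, YGY25] | $r$ [Gra10] |
| fixed, with a crossing | fail (Theorem 2) | at least $r^{1.05}$ (Theorem 1), at most polynomial (Proposition 2) |
| $r^{o(1)}$ splits | fail if two splits cross | at least $\exp((\ln r)^{2-\xi})$ (Theorem 4) |

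### 1.3 Organization

Section 2 collects the preliminaries. Section 3 computes tangent sets under two crossing constraints. Sections 4 and 5 treat fixed and growing families, respectively, and Section 6 concludes. Three proofs are deferred to the appendices.

## 2 Notation and preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_p$ for the Schatten $p$-norm of a matrix. Thus $\|\cdot\|_\infty$ is the spectral norm, and $\|Y\|_1\le\sqrt{\operatorname{rank}(Y)}\,\|Y\|$. All examples are real, and the lower bounds also hold against complex approximants. Inner products are linear in the second argument.

Rank bounds may be real numbers, and $\mathcal M^{\mathcal F}_{\le r}$ has the same bound $r$ on every split. The truncation error on one split is
$$
\operatorname{tail}_r(\mathbf X;t):=\Big(\sum_{i>r}\sigma_i(X_{(t)})^2\Big)^{1/2}=\operatorname{dist}(\mathbf X,\mathcal M^t_{\le r}).
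$$
For a unit tensor, put $p_i=\sigma_i(X_{(t)})^2$ and
$$
H(\mathbf X;t):=-\sum_ip_i\ln p_i,\qquad H_\alpha(\mathbf X;t):=\frac1{1-\alpha}\ln\sum_{p_i>0}p_i^\alpha\quad(0\le\alpha<1).
$$
The Rényi entropy $H_\alpha$ is nonincreasing in $\alpha$, and $H_0$ is the logarithm of the rank. The binary entropy is denoted by $h$.

The outer product $\mathbf X\otimes\mathbf Y$ adds orders. The Kronecker power $\mathbf X^{\boxtimes n}$ groups corresponding modes of $n$ copies. It has the same order as $\mathbf X$, and its unfoldings are $X_{(t)}^{\otimes n}$ up to permutations of rows and columns.

### 2.2 Background in variational analysis

Let $\mathcal X$ be closed and $X\in\mathcal X$. The tangent cone $\mathrm T_{\mathcal X}(X)$ consists of all $\eta$ with $\operatorname{dist}(X+\tau_i\eta,\mathcal X)=o(\tau_i)$ for some $\tau_i\downarrow0$. The second-order tangent set $\mathrm T^2_{\mathcal X}(X;\eta)$ consists of all $\zeta$ with $\operatorname{dist}(X+\tau_i\eta+\frac12\tau_i^2\zeta,\mathcal X)=o(\tau_i^2)$ for some $\tau_i\downarrow0$.

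We use the following result [YGY25, §3.1]. Suppose that $\mathcal X=c^{-1}(0)$, where $c$ is locally Lipschitz and directionally differentiable, and that $\operatorname{dist}(\cdot,\mathcal X)\le C\|c(\cdot)\|$ near $X$. Then $\mathrm T_{\mathcal X}(X)=\{\eta\mid c'(X;\eta)=0\}$.

Singular values are Lipschitz and directionally differentiable. Applying the result to the intersection and to each of its members shows that (1.1) implies (1.2).

### 2.3 Truncation of tensors

We recall two known facts with their short proofs.

**Lemma 1** ([Gra10]). *If $\mathcal F$ is cross-free, then* $\operatorname{dist}(\mathbf X,\mathcal M^{\mathcal F}_{\le\mathbf r})^2\le\sum_{t\in\mathcal F}\operatorname{tail}_{r_t}(\mathbf X;t)^2$.

*Proof.* Replace splits by their complements so that none contains mode $d$. Any two are then nested or disjoint. Let $\Pi_t$ act on the modes in $t$ by projection onto the leading $r_t$ left singular vectors of $X_{(t)}$. Apply these projections in order of nonincreasing $|t|$.

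Every projection applied after $\Pi_t$ acts on one side of $t$, so it preserves the rank bound on $t$. The error estimate follows by induction from
$$\|\mathbf X-\Pi_t\mathbf W\|^2=\|\mathbf X-\Pi_t\mathbf X\|^2+\|\Pi_t(\mathbf X-\mathbf W)\|^2.\qquad\square$$

**Lemma 2** ([Sch95]). *If $\mathbf X$ is a unit tensor and $a>H(\mathbf X;t)$, then there is $c>0$ with $\operatorname{tail}_{e^{an}}(\mathbf X^{\boxtimes n};t)\le e^{-cn}$ for all $n$.*

*Proof.* At most $e^{an}$ squared singular values are at least $e^{-an}$. For $0<\theta<1$, the others sum to at most $(e^{-a\theta}\sum_ip_i^{1-\theta})^n$. The base equals $1$ at $\theta=0$ and has derivative $H(\mathbf X;t)-a<0$ there. $\square$

**Definition 1.** The *truncation exponent* $\gamma(\mathcal F)$ is the infimum of all $\gamma\ge1$ with the following property. For every $\varepsilon>0$ there are $\delta,K>0$ such that, for all mode sizes, all $r\ge1$ and all unit tensors $\mathbf X$,
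$$
\max_{t\in\mathcal F}\operatorname{tail}_r(\mathbf X;t)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(\mathbf X,\mathcal M^{\mathcal F}_{\le Kr^\gamma})\le\varepsilon .
$$

Lemma 1 gives $\gamma(\mathcal F)=1$ for cross-free families.

## 3 Tangent sets under crossing splits

For tensors of order four, we use the crossing splits $s=\{1,2\}$ and $t=\{1,3\}$. Index the second and third modes by $x$ and $y$, starting from $0$, and write $X_{xy}:=\mathbf X(:,x,y,:)$. Then $X_{(s)}$ is the block matrix with $X_{xy}$ in position $(x,y)$. The unfolding $X_{(t)}$ has the same block, not transposed, in position $(y,x)$.

**Proposition 1.** *Let $X_{00}=I_N$ and let all other blocks of $\mathbf X$ vanish. Put $\mathcal M_s=\mathcal M^s_{\le N}$ and $\mathcal M_t=\mathcal M^t_{\le N}$. With all conditions below imposed for $x,y\neq0$,*
$$
\mathrm T_{\mathcal M_s}(\mathbf X)=\mathrm T_{\mathcal M_t}(\mathbf X)=\mathcal T:=\{\boldsymbol\eta\mid\eta_{xy}=0\},
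$$
$$
\mathrm T_{\mathcal M_s\cap\mathcal M_t}(\mathbf X)=\{\boldsymbol\eta\in\mathcal T\mid\eta_{x0}\eta_{0y}=\eta_{0y}\eta_{x0}\}.
$$
*Moreover, for $\boldsymbol\eta\in\mathcal T$,*
$$
\mathrm T^2_{\mathcal M_s}(\mathbf X;\boldsymbol\eta)=\{\boldsymbol\zeta\mid\zeta_{xy}=2\eta_{x0}\eta_{0y}\},\qquad
\mathrm T^2_{\mathcal M_t}(\mathbf X;\boldsymbol\eta)=\{\boldsymbol\zeta\mid\zeta_{xy}=2\eta_{0y}\eta_{x0}\}.
$$

*Proof.* For $\mathbf Y$ near $\mathbf X$, the block $Y_{00}$ is invertible. By Schur complements, the two rank constraints read
$$
Y_{xy}=Y_{x0}Y_{00}^{-1}Y_{0y}\qquad\text{and}\qquad Y_{xy}=Y_{0y}Y_{00}^{-1}Y_{x0},\tag{3.1}
$$
respectively. Each describes the graph of a smooth map. Expanding these maps to first and second order gives the tangent sets to $\mathcal M_s$ and $\mathcal M_t$.

Suppose that $\mathbf X+\tau_i\boldsymbol\eta_i$ lies in both varieties, with $\tau_i\downarrow0$ and $\boldsymbol\eta_i\to\boldsymbol\eta$. Equate the right sides in (3.1), divide by $\tau_i^2$ and pass to the limit. This gives the commutation relations.

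Conversely, let $\boldsymbol\eta\in\mathcal T$ satisfy these relations, and put $g=I+\tau\eta_{00}$. The curve
$$
Y_{00}=g,\quad Y_{x0}=\tau g\eta_{x0},\quad Y_{0y}=\tau g\eta_{0y},\quad Y_{xy}=\tau^2g\eta_{x0}\eta_{0y}
$$
satisfies both equations in (3.1) and has velocity $\boldsymbol\eta$ at $\tau=0$. $\square$

In particular, (1.2) fails in $\mathbb R^{2\times2\times2\times2}$. It suffices to take $\eta_{10}=P$ and $\eta_{01}=Q$, where
$$
P=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad PQ=-QP .
$$
The two second-order tangent sets then prescribe opposite values $\pm2PQ$ for $\zeta_{11}$. The next section lets the coefficient of $PQ$ in this block run around a complex circle, and uses one rank constraint on each half of the circle.

## 4 Rank gaps for a fixed family

### 4.1 Holomorphic families of tensors

For $j\in\{1,2\}$ and $x,y\in\{0,1\}^j$, define orthogonal $2\times2$ matrices by
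$$
P_x=P^x,\ \ Q_y=Q^y\quad(j=1),\qquad\qquad P_x=P^{x_1}Q^{x_2},\ \ Q_y=Q^{y_1}P^{y_2}\quad(j=2).
$$
In both cases $P_xQ_y=(-1)^{x\cdot y}Q_yP_x$. For $M\in\mathbb C^{2\times2}$ indexed by $\{0,1\}$, let $\Phi_j(M)$ be the $2\times2^j\times2^j\times2$ tensor with blocks
$$
\Phi_j(M)_{xy}=M^{\otimes j}(x,y)\,P_xQ_y .
$$
Let $M^\sharp$ be $M$ with its lower right entry negated.

**Lemma 3.** *The singular values of $\Phi_j(M)_{(s)}$ are those of $M^{\otimes j}$, each repeated twice. The same holds for $\Phi_j(M)_{(t)}$ with $M^\sharp$ in place of $M$.*

*Proof.* We have $(M^\sharp)^{\otimes j}(x,y)=(-1)^{x\cdot y}M^{\otimes j}(x,y)$. Hence the two unfoldings are
$$
\operatorname{Diag}(P_x)\,(M^{\otimes j}\otimes I_2)\operatorname{Diag}(Q_y)\quad\text{and}\quad\operatorname{Diag}(Q_y)\,\big(((M^\sharp)^{\otimes j})^\top\otimes I_2\big)\operatorname{Diag}(P_x).
$$
The block diagonal factors are orthogonal. $\square$

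For $|w|=1$, set $t(w)=s$ if $\operatorname{Re}w<0$, and $t(w)=t$ otherwise. Let $\mathbb E_w$ denote the mean over the unit circle.

**Lemma 4.** *Let $\boldsymbol\Psi(w)$ be a tensor of order four that is continuous for $|w|\le1$ and holomorphic for $|w|<1$. Let $1/p+1/q=1$. For all $n$ and all $\mathbf Y$,*
$$
\ln|\langle\mathbf Y,\boldsymbol\Psi(0)^{\boxtimes n}\rangle|^2\le\ln\|Y_{(s)}\|_p+\ln\|Y_{(t)}\|_p+n\,\mathbb E_w\ln\|\Psi(w)_{(t(w))}\|_q^2 .
$$

*Proof.* The function $f(w)=\langle\mathbf Y,\boldsymbol\Psi(w)^{\boxtimes n}\rangle$ is holomorphic in the disc and continuous on its closure. Therefore $\ln|f(0)|\le\mathbb E_w\ln|f(w)|$. On the circle, Hölder's inequality and the multiplicativity of Schatten norms give
$$|f(w)|\le\|Y_{(t(w))}\|_p\,\|\Psi(w)_{(t(w))}\|_q^n.$$
Each split is used on half of the circle. $\square$

The lemma requires no symmetry or product structure of $\mathbf Y$.

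### 4.2 A polynomial lower bound

Define the unit tensor
$$
\boldsymbol\psi:=\frac{\Phi_2(M_0)}{18\sqrt2}\in\mathbb R^{2\times4\times4\times2},\qquad M_0=\begin{bmatrix}4&1\\1&0\end{bmatrix}.
$$

**Theorem 1 (Polynomial rank gap).** *There is $c>0$ such that, for all sufficiently large $r$, the tensor $\mathbf X=\boldsymbol\psi^{\boxtimes n}$ with $n=\lfloor(\ln r)/0.737\rfloor$ has the following properties.*

*(i) $\operatorname{tail}_r(\mathbf X;t')\le r^{-c}$ for every split $t'$ of the four modes.*

*(ii) If $\operatorname{rank}(Y_{(s)})\le r^{1.05}$ and $\operatorname{rank}(Y_{(t)})\le r^{1.05}$, then $|\langle\mathbf Y,\mathbf X\rangle|\le r^{-c}\|\mathbf Y\|$.*

*Proof.* (i) Since $e^{0.737n}\le r$, Lemma 2 reduces the claim to $H(\boldsymbol\psi;t')<0.737$ for every split.

The squared singular values of $M_0=M_0^\sharp$ are $9\pm4\sqrt5$. Put $p_0=(9-4\sqrt5)/18<0.0031$. Lemma 3 and the bound $h(p)\le p(1+\ln(1/p))$ give
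$$
H(\boldsymbol\psi;s)=H(\boldsymbol\psi;t)=\ln2+2h(p_0)<0.736 .
$$

For the other splits, recall that the eigenvalues of a positive semidefinite matrix majorize its diagonal. So $H$ is at most the Shannon entropy of the squared row norms of the unfolding, in any orthonormal basis. Under the distribution $\|\psi_{xy}\|^2$, each of the bits $x_1,x_2,y_1,y_2$ equals one with probability $1/18$.

- The splits $\{1\}$ and $\{4\}$ have entropy at most $\ln2$.
- The splits $\{2\}$ and $\{3\}$ have entropy at most $2h(1/18)<0.43$.
- For $\{1,4\}$, use the orthonormal basis $P^aQ^b/\sqrt2$ with $a,b\in\{0,1\}$. We have $P_xQ_y=\pm P^{x_1+y_2}Q^{x_2+y_1}$, and each exponent is odd with probability at most $1/9$. The entropy is at most $2h(1/9)<0.70$.

Up to complements, these are all the splits.

(ii) Let $b(w)=\sqrt{1+w^2}$ be the principal branch. It is holomorphic in the unit disc and continuous on its closure. Put
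$$
M(w)=\begin{bmatrix}4&b(w)\\b(w)&4w\end{bmatrix},\qquad\text{so that } M(0)=M_0 .
$$
On the unit circle, $b^2=2w\operatorname{Re}w$. If $\operatorname{Re}w<0$, then $b^2=-|b|^2w$, and the rows of $M(w)$ are orthogonal. If $\operatorname{Re}w\ge0$, then $b^2=|b|^2w$, and the rows of $M(w)^\sharp$ are orthogonal. In either case both rows have squared norm $16+2|\operatorname{Re}w|$. Lemma 3 yields
$$
\|\Phi_2(M(w))_{(t(w))}\|_\infty=16+2|\operatorname{Re}w| .
$$
The mean of the right side is $16+4/\pi$. Apply Lemma 4 with $p=1$ and $q=\infty$, and use the concavity of the logarithm. For every unit tensor $\mathbf Y$,
$$
|\langle\mathbf Y,\boldsymbol\psi^{\boxtimes n}\rangle|^2\le\sqrt{\operatorname{rank}(Y_{(s)})\operatorname{rank}(Y_{(t)})}\ \left(\frac{(16+4/\pi)^2}{648}\right)^{n}.\tag{4.1}
$$
The number in parentheses is less than $0.4605<e^{-0.775}$. Under the rank bounds in (ii), the right side is at most $e^{0.775}r^{1.05-0.775/0.737}$. Since $0.775/0.737>1.0515$, the claim follows. $\square$

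Thus $\mathbf X$ is within $r^{-c}$ of each of two varieties. Its distance to their intersection tends to $1$, the largest possible value, even after both ranks are raised to $r^{1.05}$.

### 4.3 Characterization of cross-free families

For a fixed family, the gap is at most polynomial.

**Proposition 2.** *Let $|\mathcal F|=k\ge1$, $r\ge1$ and $0<\delta\le1$. If a unit tensor $\mathbf X$ satisfies $\operatorname{tail}_r(\mathbf X;t)\le\delta$ for all $t\in\mathcal F$, then*
$$
\operatorname{dist}(\mathbf X,\mathcal M^{\mathcal F}_{\le R})\le4^k\delta,\qquad R=(r/\delta^2)^{k2^k}.
$$

*Proof.* See Appendix A. $\square$

**Theorem 2 (Characterization of trees).** *For a nonempty family $\mathcal F$, the following are equivalent.*

*(i) $\mathcal F$ is cross-free.*

*(ii) For all mode sizes and all $\mathbf r$, the error bound (1.1) holds with some constant $C$.*

*(iii) For all mode sizes and all $\mathbf r$, the rule (1.2) holds at every point of $\mathcal M^{\mathcal F}_{\le\mathbf r}$.*

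*(iv) $\gamma(\mathcal F)=1$.*

*If these conditions fail, then $1.05\le\gamma(\mathcal F)\le|\mathcal F|\,2^{|\mathcal F|}$.*

*Proof.* Lemma 1 shows that (i) implies (ii) and (iv). Section 2.2 shows that (ii) implies (iii).

Suppose that $s,t\in\mathcal F$ cross. Choose one mode from each of $s\cap t$, $s\setminus t$, $t\setminus s$ and the complement of $s\cup t$, and label them $1,2,3,4$. Give all other modes size one. Each member of $\mathcal F$ now induces either a split of these four modes or an unfolding of rank at most one.

Take $r_s=r_t=2$, and take the other bounds so large that they are vacuous. Proposition 1 then violates (iii).

Next let $\gamma<1.05$ and $\delta,K>0$. For large $r$, the tensor in Theorem 1 has all tails at most $\delta$, and $Kr^\gamma\le r^{1.05}$. Its distance to $\mathcal M^{\mathcal F}_{\le Kr^\gamma}$ is at least $\sqrt{1-r^{-2c}}$. Hence $\gamma(\mathcal F)\ge1.05$. The upper bound follows from Proposition 2. $\square$

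### 4.4 Extension to Rényi entropies

The obstruction does not depend on the discontinuity of the rank. It persists when the rank is replaced by any Rényi entropy of order below one.

**Theorem 3 (No simultaneous smoothing).** *For every $\alpha\in[0,1)$, there are $c>0$ and a unit tensor $\boldsymbol\varphi\in\mathbb R^{2\times2\times2\times2}$ with $H(\boldsymbol\varphi;s)=H(\boldsymbol\varphi;t)=:S$ such that, for all $n$ and all unit tensors $\mathbf Y$,*
$$
H_\alpha(\mathbf Y;s)+H_\alpha(\mathbf Y;t)\le2n(S+c)\quad\Longrightarrow\quad|\langle\mathbf Y,\boldsymbol\varphi^{\boxtimes n}\rangle|\le e^{-cn}.
$$

*Proof.* See Appendix B. $\square$

**Remark 1.** By Lemma 2, either entropy alone can be brought below $n(S+c)$ with exponentially small error. The proof of Theorem 3 also allows $\mathbf Y$ to have a larger fourth mode, with $\boldsymbol\varphi^{\boxtimes n}$ padded by zeros. By Uhlmann's theorem, it therefore covers mixed approximating states on modes $1,2,3$, with the overlap replaced by the fidelity. The questions of [Dut11, DF13] for orders above one are not addressed here.

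## 5 Superpolynomial rank gaps for growing families

We now show that the exponent in Proposition 2 cannot be replaced by an absolute constant. This remains true if the rank bound may also depend polynomially on the order, the mode sizes and the number of splits.

The lower bound is expressed through the norm
$$
\nu_{\mathcal F}(\mathbf X):=\min\Big\{\sum_{t\in\mathcal F}\|Z^t_{(t)}\|_\infty\ \Big|\ \mathbf X=\sum_{t\in\mathcal F}\mathbf Z^t\Big\},
$$
a latent Schatten norm of the kind studied in [TS13]. Applying Hölder's inequality to each summand gives
$$
|\langle\mathbf Y,\mathbf X\rangle|\le\sqrt R\ \nu_{\mathcal F}(\mathbf X)\,\|\mathbf Y\|\qquad\text{for all }\mathbf Y\in\mathcal M^{\mathcal F}_{\le R}.\tag{5.1}
$$

### 5.1 Two completions of a partial matrix

Call $x,y\in\{0,1\}^m$ *disjoint* if $x\cdot y=0$, and *intersecting* otherwise. We need two matrices that agree on all disjoint pairs. One has low rank and is small on intersecting pairs. The other has very small spectral norm. Put
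$$
\varepsilon_k:=\Big(\sum_{j>k}4^j/j!\Big)^{1/2}.
$$

**Lemma 5.** *Let $m\ge2$, $k\ge1$ and $1\le\ell\le m$ be integers. There are real matrices $L$ and $Z$, with rows and columns indexed by $\{0,1\}^m$, that agree on all disjoint pairs and satisfy:*

*(i) $\operatorname{rank}(L)\le(m+1)^k$ and $\|L\|\ge1/2$;*

*(ii) the restriction of $L$ to intersecting pairs has Frobenius norm at most $\varepsilon_k$;*

*(iii) $\|Z\|\le\ell^{\ell/2}$ and $\|Z\|_\infty\le(4\ell m^{-1/4})^\ell$.*

*Proof.* See Appendix C. $\square$

### 5.2 Squaring the required rank

**Lemma 6.** *Let $\mathbf G$ be a unit tensor of order $d$. Suppose that $\nu_{\mathcal F}(\mathbf G)\le\theta$ and that $\operatorname{tail}_r(\mathbf G;t)\le\delta$ for all $t\in\mathcal F$. Let $m,k,\ell$ be as in Lemma 5, with $(m+1)^k\le r$ and $\varepsilon_k\le1$.*

*Then there are a unit tensor $\mathbf G^+$ of order $2md$, whose mode sizes exceed those of $\mathbf G$ by one, and a family $\mathcal F^+$ of at most $1+m|\mathcal F|^2$ splits, such that*
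$$
\operatorname{tail}_{3r}(\mathbf G^+;t)\le2\delta+2\varepsilon_k\quad\text{for all }t\in\mathcal F^+,\tag{5.2}
$$
$$
\nu_{\mathcal F^+}(\mathbf G^+)\le2(4\ell m^{-1/4})^\ell+4\sqrt m\,\ell^{\ell/2}\,\theta^2.\tag{5.3}
$$

*Proof.* **Construction.** Add one basis vector to each mode. Let $\mathbf G_0$ be the outer product of the new vectors, and let $\mathbf G_1=\mathbf G$. These two tensors are orthonormal, and every unfolding of $\mathbf G_0$ has rank one. Define the isometry
$$
\Lambda(M):=\sum_{x,y\in\{0,1\}^m}M(x,y)\ \mathbf G_{x_1}\otimes\cdots\otimes\mathbf G_{x_m}\otimes\mathbf G_{y_1}\otimes\cdots\otimes\mathbf G_{y_m}.
$$
With $L$ and $Z$ from Lemma 5, put $\mathbf G^+=\Lambda(L)/\|L\|$. Its modes form $m$ left groups and $m$ right groups, each of size $d$.

The family $\mathcal F^+$ consists of two kinds of splits:

- the *central split*, formed by all the left groups;
- for $1\le i\le m$ and $t,t'\in\mathcal F$, the split $[i,t,t']$, formed by the copy of $t$ in the $i$-th left group and the copy of $t'$ in the $i$-th right group.

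The central unfolding of $\Lambda(M)$ has the same nonzero singular values as $M$. Now let $\mathbf U$ and $\mathbf V$ be tensors on the $i$-th left and right groups, and let $\mathbf W$ be a tensor on all remaining modes. The unfolding of $\mathbf U\otimes\mathbf V\otimes\mathbf W$ along $[i,t,t']$ is
$$
U_{(t)}\otimes V_{(t')}\otimes\operatorname{vec}(\mathbf W)^\top.\tag{5.4}
$$

**Proof of (5.2).** The central unfolding of $\mathbf G^+$ has rank at most $r$. For $[i,t,t']$, sort the terms by the values of $(x_i,y_i)$:
$$
\mathbf G^+=\sum_{a,b\in\{0,1\}}\mathbf G_a\otimes\mathbf G_b\otimes\mathbf W_{ab}.
$$
Here $\|\mathbf W_{ab}\|\le1$. The term with $a=b=1$ involves only intersecting pairs, so $\|\mathbf W_{11}\|\le2\varepsilon_k$. Discard that term. In the two terms containing one copy of $\mathbf G$, replace the copy by its best rank-$r$ approximation along $t$ or $t'$. By (5.4), the result has rank at most $1+2r\le3r$. The error is at most $2\delta+2\varepsilon_k$.

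**Proof of (5.3).** The matrix $L-Z$ is supported on intersecting pairs, and
$$\|L-Z\|\le\varepsilon_k+\ell^{\ell/2}\le2\ell^{\ell/2}.$$
Write $L-Z=\sum_{i=1}^mD_i$, where $D_i$ is the restriction to those pairs for which $i$ is the least index with $x_i=y_i=1$. The supports are disjoint, so $\sum_i\|D_i\|\le2\sqrt m\,\ell^{\ell/2}$. Moreover, $\Lambda(D_i)=\mathbf G\otimes\mathbf G\otimes\mathbf W_i$, where the two copies of $\mathbf G$ occupy the $i$-th groups and $\|\mathbf W_i\|=\|D_i\|$.

Choose a decomposition $\mathbf G=\sum_t\mathbf A^t$ with $\sum_t\|A^t_{(t)}\|_\infty\le\theta$. Then
$$
\Lambda(L)=\Lambda(Z)+\sum_{i=1}^m\sum_{t,t'\in\mathcal F}\mathbf A^t\otimes\mathbf A^{t'}\otimes\mathbf W_i .
$$
Assign the first term to the central split and each other term to $[i,t,t']$. By (5.4), the spectral norms sum to at most $\|Z\|_\infty+\theta^2\sum_i\|D_i\|$. Dividing by $\|L\|\ge1/2$ gives (5.3). $\square$

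### 5.3 A superpolynomial lower bound

**Theorem 4 (Superpolynomial rank gap).** *For every $\xi\in(0,1)$ there is $c>0$ with the following property. Along an unbounded sequence of integers $r$, there are unit tensors $\mathbf X$ of order $r^{o(1)}$ with mode sizes at most $r$, and families $\mathcal F$ of $r^{o(1)}$ splits, such that*
$$
\sum_{t\in\mathcal F}\operatorname{tail}_r(\mathbf X;t)\le r^{-c},
$$
*while, for $R=\exp\big((\ln r)^{2-\xi}\big)$,*
$$
|\langle\mathbf Y,\mathbf X\rangle|\le\|\mathbf Y\|/R\qquad\text{for all }\mathbf Y\in\mathcal M^{\mathcal F}_{\le R}.
$$

*Proof.* Fix $\lambda\in(0,1/10)$ so small that
$$
\mu:=1+(1-\lambda)\log_2(2-9\lambda)>2-\xi .
$$
For a large integer $n$, put
$$
m=\lceil(\ln n)^{2/\lambda}\rceil,\qquad k=\Big\lfloor\frac{\ln n}{\ln(m+1)}\Big\rfloor,\qquad J=\lfloor(1-\lambda)\log_2\ln n\rfloor .
$$
Then $(m+1)^k\le n$ and $k\ln k=(\lambda/2+o(1))\ln n$. Stirling's formula gives $\varepsilon_k=n^{-\lambda/4+o(1)}$.

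Start with the order-two tensor $\mathbf G^{(0)}=I_n/\sqrt n$ and the family $\mathcal F_0=\{\{1\}\}$. Its tail at rank $n$ is zero, and $\nu_{\mathcal F_0}(\mathbf G^{(0)})=n^{-1/2}$. We apply Lemma 6 a total of $J$ times and maintain the bound
$$
\nu_{\mathcal F_j}(\mathbf G^{(j)})\le\theta_j:=n^{-(2-9\lambda)^j/2}.\tag{5.5}
$$

At step $j<J$, choose $\ell=\lceil16\ln(1/\theta_j)/\ln m\rceil$. We have $\ln(1/\theta_j)\le(\ln n)^{2-\lambda}$. Hence, for large $n$ and uniformly in $j$,
$$
\ell\le(\ln n)^2\le m^\lambda,\qquad4\ell\le m^{1/8},\qquad\theta_j^{-\lambda}\ge n^{\lambda/2}\ge6m .
$$
It follows that
$$
(4\ell m^{-1/4})^\ell\le m^{-\ell/8}\le\theta_j^2,\qquad \ell^{\ell/2}\le m^{\lambda\ell/2}\le m^{\lambda/2}\theta_j^{-8\lambda}.
$$
The right side of (5.3) is therefore at most $6m\theta_j^{2-8\lambda}\le\theta_j^{2-9\lambda}=\theta_{j+1}$. This proves (5.5).

Put $\mathbf X=\mathbf G^{(J)}$, $\mathcal F=\mathcal F_J$ and $r=3^Jn=n^{1+o(1)}$. The order of $\mathbf X$ is $2(2m)^J=n^{o(1)}$, and its mode sizes equal $n+J\le r$. The inequality $2m|\mathcal F_{j+1}|\le(2m|\mathcal F_j|)^2$ gives
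$$
|\mathcal F|\le(2m)^{2^J}=\exp\big(O((\ln n)^{1-\lambda}\ln\ln n)\big)=n^{o(1)}.
$$
By (5.2), each tail at rank $r$ is at most $2^{J+1}\varepsilon_k$. The sum of the tails is thus at most $n^{-\lambda/4+o(1)}$, which is below $r^{-\lambda/5}$ for large $n$.

Finally, $\ln(1/\theta_J)\ge\frac14(\ln n)^\mu$. Since $\mu>2-\xi$, we have $\theta_J\le R^{-2}$ for large $n$. The overlap bound follows from (5.1). $\square$

**Remark 2.** The sum of all the tails in Theorem 4 is small, so the gap is not caused by an accumulation of truncation errors. By Lemma 1, every cross-free subfamily of $\mathcal F$ can be truncated to rank $r$ with error at most $r^{-c}$.

## 6 Conclusions and perspectives

The error bound and the tangent intersection rule hold for all sizes and ranks exactly when the unfoldings belong to a tree. One crossing forces a polynomial increase of rank in the worst case, and growing families can force a superpolynomial increase. The lower bounds apply to every approximant, whatever algorithm or network produces it. Three questions remain.

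*The exponent of one crossing.* We do not claim that $1.05$ is optimal. Other holomorphic families in Lemma 4 may improve it, and the exact value of $\gamma(\{s,t\})$ is open.

*Upper bounds for many splits.* Theorem 4 and Proposition 2 are far apart. We do not know whether ranks quasi-polynomial in $r$, $|\mathcal F|$ and the inverse accuracy always suffice.

*Structured targets.* Our results are worst-case statements. Proposition 1 suggests seeking positive results under approximate commutation assumptions, for example for ground states of local operators.

## Appendix A. Proof of Proposition 2

We first show that approximate low rank passes to intersections of splits. This is an approximate version of the rank inequality $r_{s\cap t}\le r_sr_t$ of [CHLW14]. An empty group of modes is given dimension one.

**Lemma 7.** *Let $\mathbf X$ be a unit tensor and let $s,t$ be any two sets of modes. If $\operatorname{tail}_a(\mathbf X;s)\le\varepsilon$ and $\operatorname{tail}_b(\mathbf X;t)\le\varepsilon$, with $a,b,\varepsilon>0$, then $\operatorname{tail}_{ab/\varepsilon^2}(\mathbf X;s\cap t)\le2\varepsilon$.*

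*Proof.* Put $A=s\cap t$, $B=s\setminus t$ and $C=t\setminus s$, and let $D$ contain the remaining modes. Let $\Pi$ act on $A$ by projection onto the eigenvectors of $X_{(A)}X_{(A)}^\top$ with eigenvalue below $\lambda=\varepsilon^2/(ab)$. Then $\operatorname{rank}(I-\Pi)\le1/\lambda$. It suffices to show that $\mathbf W=\Pi\mathbf X$ has norm at most $2\varepsilon$.

By hypothesis, there are orthogonal projections $U$ on $C\cup D$ and $V$ on $B\cup D$, of ranks at most $a$ and $b$, that each move $\mathbf X$ by at most $\varepsilon$. Both commute with $\Pi$, so each moves $\mathbf W$ by at most $\varepsilon$.

We claim that $\|UV\|_1\le ab$ as an operator on the modes $B\cup C\cup D$. By the triangle inequality, it suffices to treat projections onto single unit vectors $u$ and $v$. Regard these as $C\times D$ and $B\times D$ matrices. Up to isometries, the product of the two projections is the $B\times C$ matrix $vu^\top$. Its nuclear norm is at most $\|v\|\|u\|=1$, which proves the claim.

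Since $\|W_{(A)}^\top W_{(A)}\|_\infty\le\lambda$, the claim gives $|\langle U\mathbf W,V\mathbf W\rangle|\le\lambda ab=\varepsilon^2$. Therefore
$$
\begin{aligned}
2\|\mathbf W\|^2&\le\|U\mathbf W\|^2+\|V\mathbf W\|^2+2\varepsilon^2\\
&=\|U\mathbf W-V\mathbf W\|^2+2\langle U\mathbf W,V\mathbf W\rangle+2\varepsilon^2\le8\varepsilon^2.\qquad\square
\end{aligned}
$$

*Proof of Proposition 2.* Call a nonempty intersection of one side of each split an *atom*. There are at most $2^k$ atoms, and they partition the modes. Repeated use of Lemma 7 shows that every atom has tail at most $2^{k-1}\delta$ at rank $(r/\delta^2)^k$.

The atoms form a cross-free family. Lemma 1 gives a tensor within $2^{k/2}2^{k-1}\delta\le4^k\delta$ of $\mathbf X$ that obeys these rank bounds on all atoms. Every split in $\mathcal F$ is a union of atoms, so its rank is at most the product of their ranks. This product is at most $R$. $\square$

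## Appendix B. Proof of Theorem 3

Since $H_\alpha$ is nonincreasing in $\alpha$, we may assume $1/2<\alpha<1$. Put $p=2\alpha$, $q=p/(p-1)>2$ and $\kappa=1-2/q\in(0,1)$. For a unit tensor $\mathbf Y$ and every split $t'$,
$$
\ln\|Y_{(t')}\|_p^2=\kappa H_\alpha(\mathbf Y;t').
$$

Fix $b$ with $1/(q-1)<b<1$. For small $u>0$, put $v=u^b\ge u$ and
$$
M(w)=\begin{bmatrix}1&\sqrt u\\ \sqrt u&vw\end{bmatrix},\qquad\boldsymbol\varphi=\frac{\Phi_1(M(0))}{\sqrt{2(1+2u)}} .
$$
We have $M(0)=M(0)^\sharp$ and $\sigma_2(M(0))\le u$. By Lemma 3, both entropies of $\boldsymbol\varphi$ equal
$$S=\ln2+O(u^2\ln(1/u)).$$

For $|w|=1$, let $\widetilde M=M(w)$ if $\operatorname{Re}w<0$, and $\widetilde M=M(w)^\sharp$ otherwise. Its lower right entry $z$ satisfies $|z|=v$ and $\operatorname{Re}z=-v|\operatorname{Re}w|$. Its singular values satisfy
$$
\sigma_1\ge1,\qquad\sigma_1\sigma_2=|z-u|\le2v,\qquad\sigma_1^2+\sigma_2^2=1+2u+v^2 .
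$$
Hence $(\sigma_1^2-1)(1-\sigma_2^2)=2u+2u\operatorname{Re}z-u^2$. Uniformly in $w$, this gives
$$
\ln\|\widetilde M\|_q^2\le\sigma_1^2-1+\sigma_2^q\le2u-2uv|\operatorname{Re}w|+O(uv^2+v^q).
$$
By Lemma 3, $\|\Phi_1(M(w))_{(t(w))}\|_q^2=2^{2/q}\|\widetilde M\|_q^2$. Apply Lemma 4, using $\mathbb E_w|\operatorname{Re}w|=2/\pi$ and $\ln(1+2u)=2u+O(u^2)$:
$$
\frac1n\ln|\langle\mathbf Y,\boldsymbol\varphi^{\boxtimes n}\rangle|^2\le\kappa\Big(\frac{H_\alpha(\mathbf Y;s)+H_\alpha(\mathbf Y;t)}{2n}-S\Big)-\frac4\pi uv+O\Big(u^2\ln\frac1u+uv^2+v^q\Big).
$$
The error term is independent of $n$ and $\mathbf Y$. It is $o(uv)$ as $u\downarrow0$, by the choice of $b$.

Fix $u$ so small that the last two terms sum to at most $-uv$, and set $c=uv/3$. Under the hypothesis of the theorem, the right side is at most $\kappa c-3c\le-2c$. $\square$

## Appendix C. Proof of Lemma 5

Put $\rho=m^{-1/2}$, $u=\sqrt{1-\rho}\,e_0+\sqrt\rho\,e_1$ and $A=(uu^\top)^{\otimes m}$. The numbers $A(x,y)^2$ form the distribution of $2m$ independent bits of mean $\rho$. Under it, $x\cdot y$ is binomial with parameters $m$ and $1/m$. Hence
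$$
\Pr(x\cdot y=0)=(1-1/m)^m\ge1/4,\qquad\Pr(x\cdot y=j)\le1/j! .
$$

**The matrix $L$.** Use truncated inclusion–exclusion:
$$
L(x,y):=A(x,y)\sum_{j=0}^k(-1)^j\binom{x\cdot y}{j}.
$$
Since $\binom{x\cdot y}j=\sum_{|S|=j}\prod_{i\in S}x_iy_i$ and $A$ has rank one, we have $\operatorname{rank}(L)\le\sum_{j\le k}\binom mj\le(m+1)^k$.

The alternating sum equals $1$ if $x\cdot y=0$ and vanishes if $1\le x\cdot y\le k$. It is always at most $2^{x\cdot y}$ in absolute value. Thus $L$ agrees with $A$ on disjoint pairs, and the two probability bounds give (i) and (ii).

**The matrix $Z$.** Put $B=uu^\top-\rho^{-1}e_1e_1^\top$. Then $\langle B,uu^\top\rangle=0$ and $\|B\|^2=m-1$. For $S\subseteq\{1,\dots,m\}$, let $B_S$ be the Kronecker product with factor $B$ at the positions in $S$ and factor $uu^\top$ elsewhere. Define
$$
Z:=\binom m\ell^{-1}\sum_{|S|=\ell}B_S .
$$
The matrices $B$ and $uu^\top$ differ only in the lower right entry. So each $B_S$, and hence $Z$, agrees with $A$ on disjoint pairs. The $B_S$ are mutually orthogonal and $\binom m\ell\ge(m/\ell)^\ell$. Therefore
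$$
\|Z\|^2=(m-1)^\ell\binom m\ell^{-1}\le\ell^\ell .
$$

For the spectral norm, pass to the orthonormal basis $u$, $u'=-\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_1$. In this basis,
$$
uu^\top=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad B=-\begin{bmatrix}0&\beta\\ \beta&\beta^2\end{bmatrix},\qquad\beta=\sqrt{\frac{1-\rho}{\rho}}\le m^{1/4}.
$$
Index the product basis by the set of positions carrying $u'$. The $(I,I')$ entry of $\sum_{|S|=\ell}B_S$ is $(-1)^\ell\beta^{|I|+|I'|}$ if $|I\cup I'|=\ell$, and zero otherwise.

Consider the block with $|I|=a$ and $|I'|=b$. It vanishes unless $a,b\le\ell\le a+b$. Each of its rows has at most $2^\ell m^{\ell-a}$ nonzero entries, as one sees by choosing $I'\cap I$ and then $I'\setminus I$. Each column likewise has at most $2^\ell m^{\ell-b}$ nonzero entries. The Schur test bounds the spectral norm of the block by
$$
m^{(a+b)/4}\,2^\ell m^{\ell-(a+b)/2}\le2^\ell m^{3\ell/4}.
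$$
The nonzero blocks lie in an $(\ell+1)\times(\ell+1)$ array. Consequently,
$$
\|Z\|_\infty\le(\ell+1)\,2^\ell m^{3\ell/4}\binom m\ell^{-1}\le(4\ell m^{-1/4})^\ell .\qquad\square
$$

## References

[BFS86] L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. *Proc. 27th IEEE FOCS*, 1986.

[CHLW14] J. Cadney, M. Huber, N. Linden and A. Winter. Inequalities for the ranks of multipartite quantum states. *Linear Algebra Appl.* 452, 2014.

[CVZ23] M. Christandl, P. Vrana and J. Zuiddam. Universal points in the asymptotic spectrum of tensors. *J. Amer. Math. Soc.* 36, 2023.

[DDV00] L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21, 2000.

[DF13] L. Drescher and O. Fawzi. On simultaneous min-entropy smoothing. *Proc. IEEE ISIT*, 2013.

[Dut11] N. Dutil. *Multiparty quantum protocols for assisted entanglement distillation.* PhD thesis, McGill University, 2011.

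[GE16] Y. Ge and J. Eisert. Area laws and efficient descriptions of quantum many-body states. *New J. Phys.* 18, 2016.

[GPY25] B. Gao, R. Peng and Y.-x. Yuan. Low-rank optimization on Tucker tensor varieties. *Math. Program.*, 2025.

[Gra10] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* 31, 2010.

[Kut18] B. Kutschan. Tangent cones to tensor train varieties. *Linear Algebra Appl.* 544, 2018.

[LQY12] J. M. Landsberg, Y. Qi and K. Ye. On the geometry of tensor network states. *Quantum Inf. Comput.* 12, 2012.

[Ose11] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

[PR26] *Sharp two-cut trade-offs and three-cut separations for restricted partition rank.* arXiv:2612.31998, 2026.

[Raz03] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67, 2003.

[Sch95] B. Schumacher. Quantum coding. *Phys. Rev. A* 51, 1995.

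[She11] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40, 2011.

[Ste56] E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.* 83, 1956.

[TS13] R. Tomioka and T. Suzuki. Convex tensor decomposition via structured Schatten norm regularization. *Advances in Neural Information Processing Systems* 26, 2013.

[VC06] F. Verstraete and J. I. Cirac. Matrix product states represent ground states faithfully. *Phys. Rev. B* 73, 2006.

[YGY25] Y. Yang, B. Gao and Y.-x. Yuan. Variational analysis of determinantal varieties. arXiv preprint, November 2025.
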